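\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Regularization Path of Quantized Data:\\
Sharp Bounds for Dependent Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many knots the regularization path of graph total variation can have when the $n$ observations are integers between $0$ and $U$, as they are for images and class labels.

For every submodular regularizer there are at most $n^2U/2$ knots. Weighted graphs attain this order whenever $U$ is polynomial in $n$. If the edge weights are integers with sum $m$, the bound improves to $O(n(mU)^{1/3})$, which is attained for $n^2\le m\le n^3/U$. For binary data on simple unweighted graphs the worst case is $\Theta(n^{5/3})$.

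It follows that an $n$-pixel image of fixed bit depth has $O(n^{4/3})$ knots. Bounded degree alone cannot bring this down to a linear bound: we construct binary data on an unweighted graph of bounded degree with $\Omega(n^{7/6})$ knots.
\end{abstract}

\section{Introduction}

Estimators that penalize differences between neighboring variables depend on a tuning parameter, and it is useful to know the estimate for all of its values at once. \citet{km} describe these estimators through minimum cuts with a size biasing term. On that foundation they announce, for the second part of their work, an efficient algorithm for the whole regularization path, with total variation denoising of images as a main application. Their first part gives no bound on the number of linear pieces of the path. This number limits how far any such algorithm can be improved.

The known examples of very long paths use numbers of enormous size or precision. They say little about an image with 256 gray levels, or about binary labels on a network. We study this quantized setting and find the exact order of the worst case for weighted graphs, for dense graphs with integer weights, and for unweighted graphs with a fixed number of levels.

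The upper bounds treat the size bias as a second parameter, so that every knot uses up some area in a lattice polygon. The lower bounds are explicit families of graphs. They are built with two devices from \citet{km}, namely weighted nodes and anchored nodes, both of which we then remove.

\section{Overview of the Model}

Let $V=\{1,\dots,n\}$, let $f:2^V\to\R$ be submodular with $f(\emptyset)=0$, and let $\hat f$ be its Lov\'asz extension. For data $a\in\R^n$, the regularization path is
\begin{equation}\label{eq:path}
u(\lambda)=\argmin_{u\in\R^n}\ \tfrac12\|u-a\|_2^2+\lambda\hat f(u),\qquad \lambda>0 .
\end{equation}
It is continuous, by strong convexity. A \emph{knot} of a function is a point that has no neighborhood on which the function is affine. We write $K$ for the number of knots of $u$, and $a(S)$ for $\sum_{i\in S}a_i$.

\subsection{Graph Total Variation}

When $f$ is the cut function of a graph with edge weights $c_{ij}\ge0$, the penalty is $\hat f(u)=\sum_{i<j}c_{ij}|u_i-u_j|$. Problem \eqref{eq:path} is then the graph fused lasso. On the four-neighbor pixel grid with unit weights it is anisotropic total variation denoising. All our examples are cut functions, with no unary penalties and no node weights.

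\subsection{Lengths of Regularization Paths}

On an unweighted chain, fused variables never separate, so $K\le n-1$ \citep{fhht}. On other graphs they can separate, and the path algorithms of \citet{hoefling} and \citet{tt} process both merges and splits; see also \citet{kss}.

The closest earlier result is that of \citet{bfr}, who show that the worst case on a weighted chain is $\Theta(n^2)$. The data in their example grow exponentially with $n$. For the lasso with a general design matrix, \citet{my} construct exponentially long paths. Exponential examples are also known for parametric minimum cut \citep{carstensen}, and for its monotone version with two parameters \citep{alm}.

\section{Background and Outline of Main Results}

For data in $\{0,\dots,U\}^n$ we prove the following.

\begin{center}
\begin{tabular}{lll}
\hline
Regularizer & Range & Worst-case $K$\\
\hline
submodular, or weighted graph & $U\le n^k$, $k$ fixed & $\Theta(n^2U)$\\
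weighted pixel grid & $U$ fixed & $\Theta(n^2)$\\
integer weights with sum at most $m$ & $n^2\le m\le n^3/U$ & $\Theta(n(mU)^{1/3})$\\
simple unweighted graph & $U$ fixed & $\Theta(n^{5/3})$\\
unweighted, bounded degree & $U$ fixed & $\Omega(n^{7/6})$ and $O(n^{4/3})$\\
\hline
\end{tabular}
\end{center}

Only the last line has a gap. Its upper bound covers the unweighted pixel grid, but its lower bound uses graphs that are not planar.

\subsection{Outline}

Section \ref{sec:upper} proves all the upper bounds. Section \ref{sec:tools} introduces a more flexible model and shows how to turn examples in it into instances of \eqref{eq:path}. Sections \ref{sec:real} and \ref{sec:int} give the lower bounds for real and for integer weights. The two longer constructions are carried out in the appendix.

\subsection{Related Techniques}

Bounding the size of a convex lattice chain by counting distinct fractions goes back to \citet{jarnik}. It was used in parametric optimization by \citet{gbn}. We apply the same count to pairs of areas, in place of the two coordinates of an edge. The path corresponds to a three-dimensional lattice polytope, and the vertex bound of \citet{andrews} would give $O(n\sqrt{mU})$ knots. Our bound is smaller because it counts each value of $\lambda$ only once.

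Lemma \ref{lem:replay} replays a parametric instance by shifting its clock, an idea found in the recursive examples of \citet{carstensen}. What we need from it is that its cost in $U$ is only linear. Sweeping many variables with one oscillating quantity is also the mechanism of \citet{bfr}.

\subsection{Level Sets}

We use one result from submodular optimization. It appears in \citet{cd} and \citet[Chapter 8]{bach}, and in terms of the minimum norm vector in \citet{km}.

\begin{theorem}\label{th:level}
For $\lambda>0$ and $\beta\in\R$, the sets $\{i:u_i(\lambda)>\beta\}$ and $\{i:u_i(\lambda)\ge\beta\}$ are the smallest and the largest minimizer of
\begin{equation}\label{eq:level}
\lambda f(S)-a(S)+\beta|S|,\qquad S\subseteq V .
\end{equation}
\end{theorem}

\section{The Lattice Structure of the Path}\label{sec:upper}

We attach to every knot two triangles, one in the plane with coordinates $(a(S),|S|)$ and one in the plane with coordinates $(f(S),|S|)$. The knot equals the ratio of their areas.

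\begin{theorem}[Upper bounds]\label{th:upper}
Let $a\in\mathbb Z^n$ and $\Delta=\sum_{i<j}|a_i-a_j|$.
\begin{enumerate}[label={\bf\Roman*.}]
\item For every submodular $f$ we have $K\le2\Delta$.
\item If $f$ is integer valued and $F=\max f-\min f$, then $K^3\le128\,nF\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\pi(S)=(f(S),|S|)$ and $\pi'(S)=(-a(S),|S|)$. Call $S$ \emph{optimal at} $(\lambda,\beta)$ if it minimizes \eqref{eq:level}.

Let $\lambda_0$ be a knot of the coordinate $u_i$, and put $x=(\lambda_0,u_i(\lambda_0))$. We claim that the points $\pi(S)$, for $S$ optimal at $x$, are not collinear. Suppose that they lie on a line with direction $e$. By Theorem \ref{th:level}, at $(\lambda,u_i(\lambda))$ there are two optimal sets $S,S'$ of different sizes. If $\lambda$ is near $\lambda_0$, both are also optimal at $x$, by continuity. Hence $\pi(S)-\pi(S')$ is orthogonal to $(\lambda,u_i(\lambda))-x$. This difference is a multiple of $e$, and its second coordinate is nonzero. So $u_i$ is affine near $\lambda_0$, a contradiction.

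For each knot choose one such point $x$ and three sets, optimal at $x$, whose images under $\pi$ span a triangle $T_x$. Let $T'_x$ be the triangle spanned by their images under $\pi'$. If $x=(\lambda,\beta)$, then $a(S)-\lambda f(S)-\beta|S|$ takes the same value on the three sets. Therefore
\begin{equation}\label{eq:ratio}
\area T'_x=\lambda\,\area T_x>0 .
\end{equation}

If $S$ is optimal at $x$ and $\tilde S$ is optimal at $\tilde x\ne x$, adding the two optimality inequalities gives $\langle\pi(S)-\pi(\tilde S),x-\tilde x\rangle\le0$. Thus a line separates $T_x$ from $T_{\tilde x}$, and their interiors are disjoint. Dividing \eqref{eq:level} by $\lambda$ turns it into $f(S)+\langle\pi'(S),(1/\lambda,\beta/\lambda)\rangle$. The same argument therefore shows that the triangles $T'_x$ have disjoint interiors.

All $T'_x$ lie in the zonogon generated by the vectors $(-a_i,1)$, whose area is $\Delta$. All $T_x$ lie in a rectangle of area $nF$. Setting $p_x=2\area T'_x$ and $q_x=2\area T_x$, we get
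\[
\sum_xp_x\le2\Delta,\qquad\sum_xq_x\le2nF .
\]
Every $p_x$ is a positive integer, which proves part I.

In part II every $q_x$ is a positive integer too, and by \eqref{eq:ratio} the pairs $(p_x,q_x)$ are distinct. Assume $K>0$. At most $K/4$ pairs have $p_x>8\Delta/K$, and at most $K/4$ have $q_x>8nF/K$. Counting the remaining pairs gives $K/2\le64\,nF\Delta/K^2$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $a\in\{0,\dots,U\}^n$.
\begin{enumerate}[label={\bf\Roman*.}]
\item For every submodular $f$ we have $K\le n^2U/2$.
\item For a graph with integer weights of sum $m$ we have $K\le n(32mU)^{1/3}$. On the unweighted four-neighbor grid, $K\le4n^{4/3}U^{1/3}$.
\item Adding $\kappa\lambda\|u\|_1$, with $\kappa\ge0$, to a graph penalty adds at most $2nU$ knots.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of the $U$ thresholds between consecutive levels separates at most $n^2/4$ pairs, so $\Delta\le n^2U/4$. Also $F\le m$, and $m\le2n$ on the grid. This gives parts I and II.

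In part III the new path is $u(\lambda)$ soft-thresholded at $\kappa\lambda$ \citep{fhht}. A new knot can only occur where $u$ is affine and some $u_i(\lambda)\mp\kappa\lambda$ changes sign. By Theorem \ref{th:level}, the smallest minimizer of $f(S)\pm\kappa|S|-t\,a(S)$ then changes at $t=1/\lambda$. So $t$ is a breakpoint of the lower envelope of these lines. Their slopes are integers in $[-nU,0]$, which allows at most $nU$ breakpoints for each sign.
\end{proof}

\section{Weighted Nodes and Anchors}\label{sec:tools}

The examples are easiest to describe in the variable $t=1/\lambda$, which we call time.

\begin{definition}
A \emph{system} is a graph with edge \emph{capacities} $c_{vv'}$, in which each node $v$ has a positive integer \emph{mass} $w_v$, an integer \emph{drift} $A_v$ and a real \emph{bias} $b_v$. Its vector of \emph{positions} at time $t$ is
\[
y(t)=\argmin_y\ \sum_v\Big(\tfrac12w_vy_v^2-(tA_v+b_v)y_v\Big)+\sum_{\{v,v'\}}c_{vv'}|y_v-y_{v'}| .
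\]
\end{definition}

By the subgradient conditions, $y=y(t)$ if and only if there are \emph{forces} $\alpha_{vv'}=-\alpha_{v'v}\in[-c_{vv'},c_{vv'}]$ such that
\begin{align}
w_vy_v&=tA_v+b_v+\sum_{v'}\alpha_{vv'},\label{eq:balance}\\
\alpha_{vv'}&=c_{vv'}\sign(y_{v'}-y_v)\quad\text{whenever }y_v\ne y_{v'}.\label{eq:sign}
\end{align}

Suppose that all masses are $1$ and all biases are $0$. Then $y(t)=t\,u(1/t)$, where $u$ solves \eqref{eq:path} with the drifts as data and the capacities as edge weights. In this case the knots of $y$ in $t>0$ correspond exactly to those of $u$.

Three operations preserve the number of knots, as \eqref{eq:balance} and \eqref{eq:sign} show.
\begin{enumerate}[label=(\alph*),nosep]
\item Multiplying all masses by $\mu$ divides $y$ by $\mu$.
\item Adding $\sigma w_v$ to every drift $A_v$ adds $\sigma t$ to every position.
\item Dividing all biases and capacities by $\eta>0$ replaces $y(t)$ by $y(\eta t)/\eta$.
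\end{enumerate}

\subsection{Removing the Masses}

As in the augmentation lemma of \citet{km}, a node of mass $w$ can be replaced by $w$ tied vertices. We must keep track of how strong the ties need to be.

\begin{lemma}[Splitting]\label{lem:split}
Fix forces that satisfy \eqref{eq:balance} and \eqref{eq:sign} on a time interval. Replace a node $v$ by $w_v$ vertices of mass $1$, and distribute its drift, its bias and its edges among them. Let $e_x(t)$ be the right side of \eqref{eq:balance} at the new vertex $x$, minus $y_v(t)$. Add edges among the new vertices so that, for every set $X$ of them and every $t$ in the interval, the added edges leaving $X$ have total capacity at least $|\sum_{x\in X}e_x(t)|$. Then, on this interval, each new vertex has position $y_v(t)$ and all other positions are unchanged.
\end{lemma}

\begin{proof}
The $e_x(t)$ sum to zero. By the max-flow min-cut theorem, the added edges can carry forces that cancel them. Then \eqref{eq:balance} holds. Condition \eqref{eq:sign} is vacuous on the added edges and unchanged on the others.
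\end{proof}

The forces on the old edges are kept, so the lemma may be applied to one node after another.

\subsection{Removing the Biases}

An \emph{upper anchor} is a node with zero bias whose drift is $U$ times its mass. A \emph{lower anchor} is a node with zero bias and zero drift.

\begin{lemma}[Anchoring]\label{lem:anchor}
Let $Y\ge U$ be an integer. Suppose that every node satisfies $0\le A_v\le Uw_v$ and $|b_v|\le w_vY$, and that $|y_v(t)|\le Y$ on $[0,T]$. Put
\[
t_0=\lceil4Y/U\rceil,\qquad b'_v=b_v+2Yw_v-t_0A_v .
\]
Then $|b'_v|\le4w_vY$. Delete all biases, and join each $v$ by edges of total capacity $|b'_v|$ to new upper anchors if $b'_v>0$, and to new lower anchors if $b'_v<0$. Suppose that the total capacity at each anchor is at most $Y$ times its mass. Then, for $t\in[t_0,t_0+T]$, the node $v$ has position $y_v(t-t_0)+2Y$.
\end{lemma}

\begin{proof}
The bound on $b'_v$ follows from $0\le t_0A_v\le5Yw_v$. The stated positions solve the system with biases $b'_v$, and they lie in $[Y,3Y]$. Let every new edge pull its old endpoint with full capacity, upward for upper anchors and downward for lower anchors. These forces reproduce $b'_v$. By \eqref{eq:balance}, an upper anchor then has position at least $Ut-Y\ge3Y$, and a lower anchor has position at most $Y$. So \eqref{eq:sign} holds.
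\end{proof}

Isolated vertices do not affect $K$, and we add them when an exact number of vertices is required.

\section{Real Edge Weights}\label{sec:real}

We now show that the bound $n^2U/2$ has the right order. We first make one node cross zero $nU$ times. We then attach $n$ weakly coupled nodes, each of which produces a knot at every crossing.

\subsection{Oscillators}

Call a system with a distinguished node $o$ an \emph{$(R,\Lambda)$-oscillator}, for positive integers $R$ and $\Lambda$, if $\sum_v|A_v|\le\Lambda$ and there are times
\[
0\le s_1<s'_1<\dots<s_R<s'_R\le1\quad\text{with}\quad y_o(s_i)<0<y_o(s'_i),
\]
at each of which all positions lie in $[-\Lambda,\Lambda]$. A single node of any mass, with drift $1$ and bias $-1/2$, is a $(1,1)$-oscillator.

\begin{lemma}\label{lem:replay}
Let $r\ge1$. From an $(R,\Lambda)$-oscillator one obtains an $((r+1)R,\,11r\Lambda)$-oscillator by adding $2r$ nodes of mass $1$ and drift $\pm5\Lambda$. The old masses and drifts are unchanged.
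\end{lemma}

\begin{proof}
For $j=1,\dots,r$ add a node $v_j^-$ with drift $-5\Lambda$ and bias $5\Lambda(2j-\frac12)$, and a node $v_j^+$ with the opposite drift and bias. Join $v_j^-$ to every old node $v$ with $A_v>0$, and $v_j^+$ to every old node $v$ with $A_v<0$, by an edge of capacity $|A_v|$. Subtract $rA_v$ from $b_v$.

Consider the time $t=2l+s$, where $l\in\{0,\dots,r\}$ and $s$ is one of the $2R$ given times. The total force on a new node is at most $\Lambda$ in absolute value. So for $j\le l$, equation \eqref{eq:balance} places $v_j^-$ below $-\Lambda$ and $v_j^+$ above $\Lambda$. For $j>l$ it places them the other way around.

Put the old nodes at $y(s)$, with their old forces. By \eqref{eq:sign}, the new edges exert the total force $(r-2l)A_v$ on $v$. Since
\[
tA_v-rA_v+(r-2l)A_v=sA_v ,
\]
equation \eqref{eq:balance} holds. Thus the old sequence of signs occurs $r+1$ times in $[0,2r+1]$.

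Now apply operation (c) with $\eta=2r+1$. The relevant times then lie in $[0,1]$, and the positions at those times lie in $[-6\Lambda,6\Lambda]$. The absolute drifts sum to at most $\Lambda+10r\Lambda\le11r\Lambda$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{th:real}
\leavevmode
\begin{enumerate}[label={\bf\Roman*.}]
\item Fix an integer $k\ge0$. For large $n$ and $1\le U\le n^k$, there are a weighted graph on $n$ vertices and data in $\{0,\dots,U\}^n$ with $K=\Omega_k(n^2U)$.
\item There are binary images with $n$ pixels and nonnegative weights on the square four-neighbor grid with $K=\Omega(n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to use $O_k(n)$ vertices, since we may first reduce $n$ and $U$ by factors that depend only on $k$.

Start with a single node $o$ of mass $n$. Apply Lemma \ref{lem:replay} $k$ times with $r=\lceil U^{1/k}\rceil\le n$, which gives $R\ge U$ and $\Lambda\le22^kU$. (For $k=0$ we have $U=1$ and there is nothing to do.) Apply it once more with $r=n$. Now $R\ge nU$, and every drift is at most $5\cdot22^kU$ in absolute value.

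For $l=1,\dots,n$ add a \emph{probe} of mass $1$, drift $0$ and bias $3l\varepsilon$, joined to $o$ with capacity $\varepsilon$. By \eqref{eq:balance} and \eqref{eq:sign}, its position is the point of $[(3l-1)\varepsilon,(3l+1)\varepsilon]$ nearest to $y_o$. The probes exert a total force of at most $n\varepsilon$ on $o$, and positions depend continuously on the biases. For small $\varepsilon>0$ we therefore have $y_o(s_i)<0$ and $y_o(s'_i)>3n\varepsilon$ for all $i$. Let
\[
t_{il}=\inf\{t\ge s_i:\ y_o(t)>(3l-1)\varepsilon\}\in(s_i,s'_i).
\]
Probe $l$ is constant on $[s_i,t_{il}]$ and on no longer interval starting at $s_i$, so $t_{il}$ is a knot. These $nR\ge n^2U$ times are distinct, because $y_o(t_{il})=(3l-1)\varepsilon$.

Multiply all masses by $10\cdot22^k$, and then add $Uw_v/2$ to each drift. The drifts are now integers in $[0,Uw_v]$. Apply Lemma \ref{lem:anchor} with $T=1$ and a large $Y$, giving each node $v$ its own anchor of mass $4w_v$. Finally use Lemma \ref{lem:split} to replace every node by a path with large capacities and with drifts in $\{0,\dots,U\}$. This proves part I.

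For part II take $k=0$ and discard the nodes $v_j^+$, which are isolated. Before anchoring, the system is a star with center $o$ and $2n$ leaves. Attach each anchor path to an end of the path it serves. The graph is then a comb, with a spine of $50n$ vertices and $2n$ teeth of $50$ vertices each. The teeth may be attached to any of the $10n$ spine vertices that represent $o$. Lay the spine back and forth along rows $52$ apart, in a square grid of side $O(\sqrt n)$, and hang the teeth between the rows. Give all other grid edges weight zero.
\end{proof}

\section{Integer Edge Weights}\label{sec:int}

With integer weights no coupling is arbitrarily weak, and many merges can occur at the same time. To reach the bound of Theorem \ref{th:upper}, a constant proportion of all the available fractions must be knots. We use the estimate
\begin{equation}\label{eq:totient}
\sum_{k\le x}\varphi(k)=(3/\pi^2+o(1))\,x^2
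\end{equation}
for Euler's function \citep[Theorem 330]{hw}.

\subsection{Dense Graphs}

\begin{theorem}\label{th:dense}
Let $n$ be large.
\begin{enumerate}[label={\bf\Roman*.}]
\item If $n^2\le m\le n^3/U$, there are a graph on $n$ vertices with integer weights of sum at most $m$, and data in $\{0,\dots,U\}^n$, with $K=\Omega(n(mU)^{1/3})$.
\item There are a simple unweighted graph on $n$ vertices and data in $\{0,1\}^n$ with $K=\Omega(n^{5/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:dense}.
\end{proof}

In this example, rising nodes pass through a column of equally spaced stationary nodes. A rising node of drift $A$ meets them at times that form an arithmetic progression in $\mathbb Z/A$. We use one rising node for each residue class, so that every fraction with denominator $A$ in a long interval is a knot.

\subsection{Graphs of Bounded Degree}

In the dense example each edge is responsible for at most one merge and one split. A superlinear path on a sparse graph must use the same edges repeatedly.

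\begin{theorem}\label{th:sparse}
There is a constant $d$ such that, for large $n$, some simple unweighted graph with $n$ vertices and maximum degree at most $d$ has data in $\{0,1\}^n$ with $K=\Omega(n^{7/6})$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sparse}.
\end{proof}

Here about $\sqrt n$ rising and falling nodes pass through about $\sqrt n$ hubs, pushing each hub up and down $\sqrt n$ times. Every push sweeps about $n^{1/6}$ probes. The probes rest at Farey fractions, which lets them lie close together although their masses are small.

\section{Conclusion}

For quantized data, the path that \citet{km} set out to compute has polynomial size in $n$ and $U$, whatever the submodular regularizer. It cannot, however, be traced in a nearly linear number of steps. Even for binary data, an algorithm that lists the pieces may need $\Omega(n^2)$ steps on a weighted grid, $\Omega(n^{5/3})$ on an unweighted graph, and $\Omega(n^{7/6})$ on an unweighted graph of bounded degree. The first two of these counts of pieces are optimal.

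We have not determined the exponent for bounded degree, which lies between $7/6$ and $4/3$. We also do not know whether a binary image on the unweighted planar grid can have a superlinear number of knots.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{th:dense}}\label{app:dense}

\paragraph{Step 1: the system.}
Fix integers $D\ge3$ and $P\ge U$, and put
\[
N=\lceil100DP^3/U^2\rceil,\qquad T=ND/U .
\]
For each integer $A\in(P,2P]$ let $w=\lceil A/U\rceil$ and $d=Dw+2$. Since $A\ge U$,
\begin{equation}\label{eq:sizes}
\frac DU\le\frac dA\le\frac{3D}U,\qquad\frac U3\le\frac A{w+1}\le\frac Aw\le U .
\end{equation}
Create $d$ \emph{movers} of mass $w$ and drift $A$, one for each residue class modulo $d$. Number all movers $j=1,\dots,J$ so that $d_j/A_j$ is nondecreasing. Then $J\le6DP^2/U\le N/16$. Each mover has mass at most $4P/U$, so their total mass is at most $N/4$.

Let $r_j$ be the least integer in the class of mover $j$ that is at least $7jDA_j/U$. By \eqref{eq:sizes},
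\begin{equation}\label{eq:start}
7jD/U\le r_j/A_j<(7j+3)D/U .
\end{equation}

Create also $N$ \emph{posts} of mass $1$ and drift $0$, and join every post to every mover with capacity $1$. Write the force of mover $j$ on post $i$ as $g_{ij}-1$, where $g_{ij}\in[0,2]$. Let $y_i$ and $z_j$ be the positions of the posts and the movers. Choose the biases, which are integers, so that \eqref{eq:balance} reads
\begin{equation}\label{eq:dense}
y_i=Di+\sum_jg_{ij},\qquad w_jz_j=A_jt+w_j(D+2j-2)-r_j-\sum_ig_{ij} .
\end{equation}

\paragraph{Step 2: the solution.}
Define
\[
t_{ij}=\frac{r_j+(i-1)d_j}{A_j},\qquad I_{ij}=\Big[t_{ij},\ t_{ij}+\frac{2w_j+2}{A_j}\Big].
\]
Let $g_{ij}(t)$ be $0$ before $I_{ij}$ and $2$ after it, and interpolate linearly on $I_{ij}$. Define the positions by \eqref{eq:dense}. To verify \eqref{eq:sign}, we must show that $z_j\le y_i$ before $I_{ij}$, that $z_j=y_i$ on it, and that $z_j\ge y_i$ after it.

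For fixed $j$ the intervals $I_{ij}$ are disjoint and ordered by $i$, because $d_j>2w_j+2$. For fixed $i$, the numbering of the movers and \eqref{eq:start} give $t_{i,j+1}-t_{ij}\ge4D/U$. Each interval has length at most $6/U\le2D/U$. So the intervals of post $i$ are ordered by $j$ and are separated by gaps of length at least $6/U$.

It follows from \eqref{eq:dense} that $y_i=z_j=Di+2j-2$ at time $t_{ij}$, and that both rise linearly by $2$ during $I_{ij}$. This is the required equality.

The speed of mover $j$ is always $A_j/w_j$ or $A_j/(w_j+1)$, hence at least $U/3$. It therefore rises by at least $2$ during each gap of post $i$. The post moves only during its own intervals, and it rises by $2$ in each. If $t<t_{ij}$, every interval of post $i$ that meets $(t,t_{ij})$ is followed by a whole gap inside $[t,t_{ij}]$. So $z_j$ rises at least as much as $y_i$ on $[t,t_{ij}]$, which gives $z_j(t)\le y_i(t)$. After $I_{ij}$, every interval of the post is preceded by a whole gap, and the same argument gives $z_j\ge y_i$.

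\paragraph{Step 3: counting knots.}
Each $t_{ij}$ is a knot, because post $i$ starts to move there. Consider the interval
\[
I=[(7J+3)D/U,\ (N-1)D/U]\subset(0,T).
\]
Its length is at least $T/2\ge1$, and it lies in $[t_{1j},t_{Nj}]$ for every $j$. If $k$ is an integer, $A\in(P,2P]$ and $k/A\in I$, take the mover $j$ with $A_j=A$ and $r_j\equiv k\pmod{d_j}$. Then $k/A=t_{ij}$ for some $i$. Counting only reduced fractions and using \eqref{eq:totient}, the number of knots in $(0,T)$ is at least
\begin{equation}\label{eq:count}
\lfloor T/2\rfloor\sum_{P<A\le2P}\varphi(A)=\Omega(NDP^2/U)=\Omega\big(N^{5/3}(DU)^{1/3}\big).
\end{equation}

\paragraph{Step 4: part I.}
Mover $j$ is at $D+2j-2$ at the time $t_{1j}\in[0,T]$, and its speed is at most $U$. Also $r_j/w_j\le UT=DN$. It follows that all positions on $[0,T]$, and all ratios $b_v/w_v$, are at most $2DN$ in absolute value.

Split each mover into $w_j$ vertices. Divide its drift and its bias into integers as evenly as possible, and give the edge to post $i$ to vertex number $i\bmod w_j$. The new drifts lie in $\{0,\dots,U\}$, the biases are at most $3DN$ in absolute value, and $|e_x|\le7DN$. So a star with capacities $7DN$ satisfies Lemma \ref{lem:split}. Next apply Lemma \ref{lem:anchor} with $Y=3DN$, giving each vertex four anchors of mass $1$, joined to it with integer capacities at most $Y$. The result has at most $7N$ vertices and total weight $O(DN^2)$.

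It remains to choose the parameters. Fix a small constant $\varepsilon>0$. Since $1\le mU/n^2\le n$, for large $n$ there are integers $3\le D\le3m/n^2$ and $1\le U'\le U$ with $DU'\le\varepsilon n$ and $DU'=\Omega(mU/n^2)$. Use the construction with $U'$ in place of $U$, and with
\[
P=\lfloor(\varepsilon nU'^2/D)^{1/3}\rfloor\ge U' .
\]
Then $N=\Theta(\varepsilon n)$. If $\varepsilon$ is small enough, there are at most $n$ vertices and the total weight is at most $m$. The count \eqref{eq:count} is $\Omega(n(mU)^{1/3})$.

\paragraph{Step 5: part II.}
Take $U=1$, $D=3$ and $P\ge3$, and split the movers as before. Now every vertex of a mover has drift $1$, and $w_j\ge4$.

At each time the forces $1-g_{ij}$ on mover $j$ form a nondecreasing sequence in $i$, with values in $[-1,1]$. The sums of this sequence over two residue classes modulo $w_j$ differ by at most $3$. Indeed, pairing their terms in order gives differences that total at most $2$, and at most one term is left over. The biases differ by at most $1$. Hence $|e_x-e_{x'}|\le4$ within a mover. As the $e_x$ sum to zero,
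\[
\Big|\sum_{x\in X}e_x\Big|=\frac1{w_j}\Big|\sum_{x\in X}\sum_{x'\notin X}(e_x-e_{x'})\Big|\le|X|\,(w_j-|X|).
\]
So a clique with unit capacities satisfies Lemma \ref{lem:split}.

There are now at most $2N$ vertices. Apply Lemma \ref{lem:anchor} with $Y=9N$, using $4Y$ upper and $4Y$ lower anchors of mass $1$. Join each vertex $v$ by unit edges to $|b'_v|$ different anchors of the appropriate kind. Every anchor has degree at most $2N\le Y$. The graph is simple and unweighted, it has $O(N)$ vertices, and \eqref{eq:count} gives $\Omega(N^{5/3})$ knots. Taking $P=\lfloor\varepsilon n^{1/3}\rfloor$ completes the proof.\qed

\subsection{Proof of Theorem \ref{th:sparse}}\label{app:sparse}

Let $L$ be a large integer, and put $s=L^2$, $\tau=L^3$ and $H=\lceil\tau/20\rceil$. We construct a system of total mass $O(L^6)$ with $\Omega(L^7)$ knots. Until Step 5 we use the scaled positions $x=\tau y$ and the scaled time $\theta=\tau t$.

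\paragraph{Step 1: the fractions.}
For $\rho\in\{0,\dots,19\}$ and $0\le h<H$, put $\rho_h=\rho+20h$. Let $\mathcal F_h$ be the set of reduced fractions $r\in(0,1)$ whose denominator $w_r$ lies in $(s/2,s]$ and which satisfy $\rho_h<\tau r\le\rho_h+1$.

Distinct fractions of this kind differ by at least $1/s^2$, and $\tau/s^2=1/L$. Hence $|\mathcal F_h|\le L$ and
\begin{equation}\label{eq:mass}
\sum_{r\in\mathcal F_h}w_r\le\tau .
\end{equation}
Since $\tau/s>1$, no $\mathcal F_h$ contains two fractions with the same denominator.

Let $N_w$ be the number of fractions in $\bigcup_h\mathcal F_h$ with denominator $w$. Each reduced fraction in $(0,1)$ with denominator in $(s/2,s]$ is selected for exactly one value of $\rho$. So we may fix $\rho$ such that
\begin{equation}\label{eq:many}
\sum_wN_w\,\varphi(w)\ge\frac1{20}\sum_{s/2<w\le s}\varphi(w)^2=\Omega(s^3),
\end{equation}
where the last step uses \eqref{eq:totient} and the Cauchy--Schwarz inequality.

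\paragraph{Step 2: the system.}
There are four kinds of nodes.
\begin{itemize}[nosep]
\item \emph{Hub} $h$, for $0\le h<H$, has drift $0$ and a mass $M_h\in\{\tau+1,\dots,\tau+s\}$, to be chosen in Step 4.
\item \emph{Probe} $r\in\mathcal F_h$ has mass $w_r$ and drift $0$. It is joined to hub $h$ with capacity $1$.
\item \emph{Riser} $k$, for $-H<k<H$, has mass $\tau$ and drift $\tau$.
\item \emph{Faller} $k$, for $0\le k\le2H-2$, has mass $\tau$ and drift $-\tau$.
\end{itemize}
Every riser and every faller is joined to every hub with capacity $2$.

Write the forces on hub $h$ from riser $k$, faller $k$ and probe $r$ as $g_{kh}-2$, $2-g'_{kh}$ and $1-\delta_r$. Here $g_{kh},g'_{kh}\in[0,4]$ and $\delta_r\in[0,2]$. Choose the biases, which are integers, so that \eqref{eq:balance} reads as follows, where in each line $x$ is the position of the node concerned:
\begin{align*}
\text{probe }r:&\quad w_rx/\tau=w_rr+\delta_r,\\
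\text{riser }k:&\quad x=\theta+\rho-2-24k-\textstyle\sum_hg_{kh},\\
\text{faller }k:&\quad x=-\theta+\rho+15+24k-4(H-1)+\textstyle\sum_hg'_{kh},\\
\text{hub }h:&\quad M_hx/\tau=\lfloor M_h\rho_h/\tau\rfloor-4(H-1-2h)
 +\textstyle\sum_kg_{kh}-\sum_kg'_{kh}-\sum_{r\in\mathcal F_h}\delta_r .
\end{align*}

The force needed to hold hub $h$ at position $x$, together with the probes it has picked up, is
\[
G_h(x)=M_hx/\tau-\lfloor M_h\rho_h/\tau\rfloor+\sum_{r\in\mathcal F_h}w_r\,(x/\tau-r)^+ .
\]
We have $0\le G_h(\rho_h)<1$, and by \eqref{eq:mass} the slope of $G_h$ lies in $(1,3]$. Its inverse $X_h$ therefore satisfies
\begin{equation}\label{eq:range}
\rho_h-1<X_h(0)\le\rho_h,\qquad\rho_h+1<X_h(4)<\rho_h+4 .
\end{equation}

\paragraph{Step 3: the solution.}
Let $\theta=24i+\vartheta$, where $i\in\{0,\dots,H-1\}$ and $\vartheta\in[0,24]$. During this period hub $h$ meets riser $i-h$ and then faller $i+h$. Set $g_{kh}=4$ for $k<i-h$ and $g_{kh}=0$ for $k>i-h$. Set $g'_{kh}=4$ for $k<i+h$ and $g'_{kh}=0$ for $k>i+h$. Define $g=g_{i-h,h}$ and $g'=g'_{i+h,h}$ in $[0,4]$ by
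\begin{equation}\label{eq:phase}
\vartheta=2+g+X_h(g)-\rho_h,\qquad\vartheta=15+g'-X_h(4-g')+\rho_h .
\end{equation}
Both right sides are increasing. In each equation, take the value $0$ if $\vartheta$ is too small for a solution and $4$ if it is too large. By \eqref{eq:range}, $g$ goes from $0$ to $4$ within $1\le\vartheta\le10$, and $g'$ does so within $11\le\vartheta\le20$.

Put hub $h$ at $x=X_h(g-g')$, and let $\delta_r=w_r(x/\tau-r)^+$, which is at most $4s/\tau\le2$. The equation of the hub holds, because the earlier risers and fallers contribute
\[
4(i-h+H-1)-4(i+h)=4(H-1-2h).
\]
Define the remaining positions by their equations. We check \eqref{eq:sign} for each kind of edge.
\begin{itemize}
\item Probe $r$ is at $\max(\tau r,x)$. If it is not at its hub, then it is above the hub and $\delta_r=0$, as required.
\item Riser $i-h$ is at $\rho_h+\vartheta-2-g$, and faller $i+h$ is at $\rho_h+15-\vartheta+g'$. By \eqref{eq:phase}, the riser is below hub $h$ before $g$ starts to increase, with the hub while $g$ increases, and above it afterwards. In the same way the faller is first above the hub, then with it, and then below it.
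\item These two nodes move monotonically and stay in $[\rho_h-5,\rho_h+18]$. By \eqref{eq:range}, they are above all hubs $h'<h$ and below all hubs $h'>h$. This agrees with the values given to their other edges.
\item Riser $k$ is at most $\rho-2$ if $i-k<0$, and at least $\rho_{H-1}+18$ if $i-k\ge H$. Faller $k$ is at most $\rho-5$ if $k-i<0$, and at least $\rho_{H-1}+15$ if $k-i\ge H$. So each of the remaining nodes is below all hubs or above all hubs, again in agreement with the values given to its edges.
\end{itemize}

\paragraph{Step 4: counting knots.}
In period $i$, probe $r\in\mathcal F_h$ starts to move when its hub rises to $\tau r$. By \eqref{eq:range} this does happen, and by \eqref{eq:phase} it happens at
\[
\theta_{ir}=24i+2+G_h(\tau r)+\tau r-\rho_h .
\]
Each $\theta_{ir}$ is a knot. Since $w_{r'}r'$ is an integer for every $r'$,
\[
\theta_{ir}\equiv\Big(M_h+\tau+\sum_{r'\in\mathcal F_h,\ r'<r}w_{r'}\Big)\,r\pmod1 .
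\]

Choose the masses $M_h$ independently and uniformly. Fix a reduced fraction $j/w\in(0,1)$ with $s/2<w\le s$. For a probe $r$ with denominator $w$, the congruence $\theta_{ir}\equiv j/w$ prescribes one residue of $M_h$ modulo $w$, so it has probability at least $1/s$. The $N_w\le s$ probes with this denominator belong to different hubs. The probability that at least one of them satisfies the congruence is therefore at least
\[
1-(1-1/s)^{N_w}\ge N_w/(2s).
\]
By \eqref{eq:many}, the expected number of distinct fractional parts among the $\theta_{ir}$ is $\Omega(s^2)$. Fix masses that attain at least this expectation. Each fractional part occurs in all $H$ periods, so there are $\Omega(Hs^2)=\Omega(L^7)$ distinct knots.

\paragraph{Step 5: binary data and bounded degree.}
Return to the variables $y$ and $t$. The knots lie in $(0,T)$, where $T=24H/\tau=O(1)$, and on this interval all positions are $O(1)$. The bias of each node $v$ and the total capacity at $v$ are both $O(w_v)$. The total mass is $O(H\tau)=O(L^6)$.

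Double all masses, and add half of the new mass to each drift. The drifts become integers in $[0,w_v]$. Replace each edge of capacity $2$ by two unit edges. Split every node, dividing its drift, its bias and its edges into integers as evenly as possible, and giving parallel edges to different vertices. Each vertex then has drift $0$ or $1$, bounded bias and bounded degree. Hence $|e_x(t)|\le C$ for an absolute constant $C$.

By \citet{bollobas}, there is a $d_0$ depending only on $C$ with the following property. For every large even $w$, some simple $d_0$-regular graph on $w$ vertices has at least $C\min(|X|,w-|X|)$ edges leaving each set $X$. All our masses are even and larger than $s$, and the $e_x$ sum to zero within each node. These graphs, with unit capacities, therefore satisfy Lemma \ref{lem:split}.

Finally apply Lemma \ref{lem:anchor} with $U=1$ and $Y=O(1)$, joining each vertex $v$ by unit edges to $|b'_v|$ anchors of its own, each of mass $1$. The result is a simple unweighted graph of bounded degree with $O(L^6)$ vertices, binary data and $\Omega(L^7)$ knots. Taking $L=\lfloor\varepsilon n^{1/6}\rfloor$ for a small constant $\varepsilon>0$ completes the proof.\qed

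\end{document}
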